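# A short proof of the ideal-theoretic characterization of universal approximation for hypercomplex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad (2026) determined which maps can be approximated by networks of a given depth over a finite-dimensional real algebra, when a continuous non-polynomial activation acts coordinatewise. We give a shorter proof of this theorem for every algebra, basis, depth, and compact domain. A single integral identity shows that a hidden layer produces, independently in each coordinate, the closed algebra of functions generated by that coordinate of its input. The theorem then follows by recording which pairs of points each coordinate separates. The proof needs no ridge functions or polarization and assumes no approximation theorem for neural networks.

**Mathematics Subject Classification (2020).** Primary 68T07; Secondary 41A30, 15A66.

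**Keywords.** Frobenius algebra, Hypercomplex-valued neural network, Split activation function, Stone–Weierstrass theorem, Universal approximation.

## 1. Introduction

In a hypercomplex-valued neural network, signals and parameters belong to a finite-dimensional real algebra. A split activation applies a real function to each coordinate in a chosen basis, and this choice affects what the network can approximate. Over the dual numbers, for example, one hidden layer is universal in the basis $(1,1+\varepsilon)$, while no depth is universal in the basis $(1,\varepsilon)$ (Example 6.1).

For real networks, every continuous non-polynomial activation gives universality [Leshno et al., 1993, Pinkus, 1999]. Arena et al. [1997] treated the quaternions. Valle et al. [2024] treated algebras in which every coordinate of the product is a non-degenerate bilinear form, assuming that the activation tends to zero at one end of the real line. Saad [2026, Theorem 5.1] then described the closure of the network class for every algebra and every depth, and deduced an exact criterion for universality. This is the main theorem reproved here (Theorem 5.1). Its depth-one case is Theorem 4.1 in both papers.

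Saad's proof is the only one we know. It first establishes a density lemma for differences of translates of the activation, for smooth and then for continuous activations. It next proves a ridge-function lemma by polarization, and combines the two lemmas at depth one. Greater depths require a two-part induction on auxiliary function spaces, in which coordinate isolation, polarization, and the Stone–Weierstrass argument are each carried out again.

We replace all of these approximation steps by one lemma about one layer, in which the multiplication of the algebra plays no part. The simplification has three sources.

- Integrating one coordinate of the bias against the derivative of a test function cancels all other coordinates and smooths the activation at the same time.
- Mixed derivatives of this integral give arbitrary products of input functions. Thus the Stone–Weierstrass theorem applies directly, and it is needed only once (Lemma 3.1).
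- The lemma is an equality and allows any linear space of inputs. It therefore supplies both inclusions at every depth, and the induction has only an equivalence relation to track.

Several ingredients have earlier sources. Smoothing and differentiating with respect to a weight is the method of Leshno et al. [1993]. Mixed derivatives produce monomials in Mhaskar [1996]; see also Park and Wojtowytsch [2022]. Our integral is a smoothed form of Saad's difference of two hidden units. Scalar networks fed by general families of functions are studied by Ismailov [2025]. Separation of points by individual coordinates appears within Saad's induction and, for equivariant networks, in Pacini et al. [2025]. The obstruction in Lemma 3.2 is Saad's alternating sum, with a simpler check that it is nontrivial. The theorems, corollaries, and examples below are all Saad's; the contribution of this paper is the proof through Lemma 3.1.

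Section 2 fixes notation, and Section 3 proves the two lemmas. Sections 4 and 5 treat shallow and deep networks. Section 6 gives examples, and Section 7 concludes.

## 2. Algebras, bases, and networks

Let $\mathcal A\neq0$ be a finite-dimensional real vector space with a bilinear product. The product need not be associative or have an identity. Fix a basis $\mathcal E=(e_1,\dots,e_d)$ with dual basis $(e_1^*,\dots,e_d^*)$. For an element $z$ of $\mathcal A$, or a map $z$ into $\mathcal A$, write $z_j=e_j^*(z)$. Put

$$
\mathcal Ae_j=\{we_j: w\in\mathcal A\},\qquad
N_j=\{x\in\mathcal A: e_j^*(wx)=0\text{ for all }w\in\mathcal A\}.
$$

Both are linear subspaces. An index $j$ with $N_j=0$ is a *Frobenius coordinate*.

**Definition 2.1.** The *support digraph* $G$ on $\{1,\dots,d\}$ has an edge $i\to j$ when $e_j^*(\mathcal Ae_i)\neq0$. The *blind subspaces* are

$$
N_j^{(1)}=N_j,\qquad N_j^{(k+1)}=\bigcap_{i:\,i\to j}N_i^{(k)},
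\tag{2.1}
$$

where an empty intersection is $\mathcal A$.

Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and not a polynomial, and $\sigma_{\mathcal E}(z)=\sum_j\sigma(z_j)e_j$. The number $n\ge1$ of inputs is fixed.

**Definition 2.2.** Let $\mathcal N_0$ be the space of maps $\mathcal A^n\to\mathcal A$ of the form $(x^1,\dots,x^n)\mapsto\sum_l w^lx^l$, with $w^1,\dots,w^n\in\mathcal A$. The space of *depth-$k$ networks* is

$$
\mathcal N_k=\operatorname{span}_{\mathbb R}\{\alpha\,\sigma_{\mathcal E}(z+b): z\in\mathcal N_{k-1},\ \alpha,b\in\mathcal A\}\qquad(k\ge1).
\tag{2.2}
$$

Taking $k=1$ and real scalars $\alpha$ defines $\mathcal N_1^{\mathbb R}$. A class is *universal* if its restrictions are uniformly dense in $C(K,\mathcal A)$ for every compact $K\subset\mathcal A^n$.

Networks of equal depth can be run in parallel, so (2.2) gives exactly the networks with $k$ hidden layers of arbitrary widths. For the same reason, networks with several outputs can be treated one output at a time.

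Write $C(K)=C(K,\mathbb R)$. For a subspace $M\subseteq\mathcal A$, let $C(K;M)$ consist of those $f\in C(K)$ with $f(x)=f(y)$ whenever $x,y\in K$ and $x-y\in M^n$. For subspaces $V\subseteq\mathcal A$ and $\mathcal F\subseteq C(K)$, let $V\otimes\mathcal F$ be the span of the maps $fv$ with $f\in\mathcal F$ and $v\in V$. A bar denotes uniform closure on $K$.

We use two classical facts.

**(F1)** *For any $\mathcal G\subseteq C(K)$, the closed algebra generated by $\mathcal G$ and $1$ consists of those $f\in C(K)$ that satisfy $f(x)=f(y)$ whenever $g(x)=g(y)$ for all $g\in\mathcal G$.*

This is the Stone–Weierstrass theorem [Stone, 1948], applied to the quotient of $K$ that identifies such points.

**(F2)** *For each $m\ge0$ there is $\phi\in C_c^\infty(\mathbb R)$ with $\int\sigma\,\phi^{(m+1)}\neq0$.*

Otherwise $(\sigma*\rho)^{(m+1)}=0$ for every $\rho\in C_c^\infty(\mathbb R)$. Then $\sigma$, being the limit of its mollifications, would be a pointwise limit of polynomials of degree at most $m$, and hence a polynomial.

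## 3. Two approximation lemmas

Let $K\subset\mathcal A^n$ be compact. For a linear subspace $Z\subseteq C(K,\mathcal A)$, define

$$
C_j(Z)=\{f\in C(K): f(x)=f(y)\text{ whenever }z_j(x)=z_j(y)\text{ for all }z\in Z\}.
$$

The first lemma describes a hidden layer whose inputs range over $Z$.

**Lemma 3.1.** *For every linear subspace $Z\subseteq C(K,\mathcal A)$,*

$$
\overline{\operatorname{span}}_{\mathbb R}\{\sigma_{\mathcal E}(z+b): z\in Z,\ b\in\mathcal A\}
=\bigoplus_{j=1}^d C_j(Z)\,e_j .
$$

*Proof.* Call the left side $H$. The right side is closed and contains every $\sigma_{\mathcal E}(z+b)$, so it contains $H$. For the reverse inclusion, (F1) shows that it suffices to prove

$$
z^1_j\cdots z^m_j\,e_j\in H\qquad\text{for all } j,\ m\ge0,\ z^1,\dots,z^m\in Z,
$$

where the superscripts are indices and the empty product is $1$.

Take $\phi$ from (F2) and put $g(t)=\int\sigma(s)\,\phi'(s-t)\,ds$. Then $g$ is smooth and $g^{(m)}(0)=(-1)^m\int\sigma\,\phi^{(m+1)}\neq0$. For every $z\in Z$,

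$$
\int_{\mathbb R}\sigma_{\mathcal E}(z+se_j)\,\phi'(s)\,ds=g(z_j)\,e_j.
\tag{3.1}
$$

Indeed, coordinate $i\ne j$ of the integral is $\sigma(z_i)\int\phi'=0$, and coordinate $j$ is $g(z_j)$ by translation of $s$. The integrand is a continuous, compactly supported function of $s$ with values in $H$. Its Riemann sums therefore converge in $H$, and $g(z_j)e_j\in H$.

Now take $z=\lambda_1z^1+\dots+\lambda_mz^m$ and differentiate once in each real parameter $\lambda_r$. Since $g$ is smooth and the $z_j^r$ are bounded, the difference quotients converge uniformly on $K$, so each derivative stays in $H$. At $\lambda=0$ the result is

$$
g^{(m)}(0)\,z_j^1\cdots z_j^m\,e_j\in H.\qquad\square
$$

Left multiplication by $\alpha\in\mathcal A$ is a continuous linear operator on $C(K,\mathcal A)$ that sends $fe_j$ to $f\,\alpha e_j$. Hence (2.2) and Lemma 3.1 give

$$
\overline{\mathcal N_k|_K}=\overline{\sum_{j=1}^d(\mathcal Ae_j)\otimes C_j(\mathcal N_{k-1}|_K)}\qquad(k\ge1).
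\tag{3.2}
$$

The second lemma turns closure formulas of this kind into criteria for universality.

**Lemma 3.2.** *Let $V_j,M_j\subseteq\mathcal A$ be subspaces for $1\le j\le d$, and put $V=\sum_{j:\,M_j=0}V_j$. If $V=\mathcal A$, then $\sum_jV_j\otimes C(K;M_j)=C(K,\mathcal A)$. If $V\ne\mathcal A$ and $K$ has an interior point, then this sum is not dense in $C(K,\mathcal A)$.*

*Proof.* The sum contains $V\otimes C(K)$, which proves the first assertion.

For the second, choose a nonzero linear form $u$ on $\mathcal A$ that vanishes on $V$, and an interior point $p$ of $K$. Let $J=\{j:M_j\neq0\}$ and identify $\mathcal A^n$ with $\mathbb R^{nd}$. For each $j\in J$, choose a nonzero $y^j\in M_j^n$ whose first nonzero entry is positive. Take these vectors so small that all the points $p_T=p+\sum_{j\in T}y^j$, for $T\subseteq J$, lie in $K$. The choice of signs ensures that $p_T\neq p$ for $T\neq\emptyset$.

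Every $F=fv$ with $v\in V_j$ and $f\in C(K;M_j)$ satisfies

$$
\sum_{T\subseteq J}(-1)^{|T|}\,u\big(F(p_T)\big)=0.
$$

If $j\notin J$, this holds because $u(v)=0$. If $j\in J$, the terms for $T$ and $T\cup\{j\}$ cancel for each $T\subseteq J\setminus\{j\}$. The identity passes to sums and uniform limits. It fails for any continuous $F$ with $u(F(p))=1$ that vanishes at the other points $p_T$. $\square$

## 4. Networks with one hidden layer

At depth one, it remains only to read off which points the linear maps separate.

**Theorem 4.1** (Saad). *For every compact $K\subset\mathcal A^n$,*

$$
\overline{\mathcal N_1|_K}=\overline{\sum_{j=1}^d(\mathcal Ae_j)\otimes C(K;N_j)}.
$$

*The class $\mathcal N_1$ is universal if and only if $\sum_{j:\,N_j=0}\mathcal Ae_j=\mathcal A$.*

*Proof.* By the definition of $N_j$, we have $z_j(x)=z_j(y)$ for all $z\in\mathcal N_0$ exactly when $x-y\in N_j^n$. Thus

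$$
C_j(\mathcal N_0|_K)=C(K;N_j).
\tag{4.1}
$$

Apply (3.2) and Lemma 3.2. $\square$

**Theorem 4.2** (Saad). *The class $\mathcal N_1^{\mathbb R}$ is universal if and only if $N_j=0$ for all $j$.*

*Proof.* By Lemma 3.1 and (4.1), its closure on $K$ is $\bigoplus_jC(K;N_j)e_j$. Apply Lemma 3.2 with $V_j=\mathbb Re_j$. $\square$

An associative algebra with identity is *Frobenius* if $(w,x)\mapsto\varphi(wx)$ is non-degenerate for some linear form $\varphi$. For completeness, we include the following deduction from Saad [2026, Theorem 4.4].

**Corollary 4.3.** *An associative algebra with identity has a basis for which $\mathcal N_1$ is universal if and only if it is Frobenius. In that case, every basis in a nonempty Zariski-open set has this property.*

*Proof.* Universality forces $N_j=0$ for some $j$, and then $\varphi=e_j^*$ shows that $\mathcal A$ is Frobenius. Conversely, in a Frobenius algebra the determinant of $(w,x)\mapsto\varphi(wx)$, computed in a fixed basis, is a nonzero polynomial in $\varphi$. The bases for which it vanishes at none of the $e_j^*$ form a nonempty Zariski-open set. For these bases all $N_j$ vanish, and Theorem 4.1 applies because $e_j\in\mathcal Ae_j$. $\square$

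## 5. Deep networks

The closure at depth $k$ shows which points each output coordinate separates. By (3.2), this information determines the closure at depth $k+1$.

**Theorem 5.1** (Saad). *For every $k\ge1$ and every compact $K\subset\mathcal A^n$,*

$$
\overline{\mathcal N_k|_K}=\overline{\sum_{j=1}^d(\mathcal Ae_j)\otimes C\big(K;N_j^{(k)}\big)}.
\tag{5.1}
$$

*The class $\mathcal N_k$ is universal if and only if $\sum_{j:\,N_j^{(k)}=0}\mathcal Ae_j=\mathcal A$.*

*Proof.* Theorem 4.1 is the case $k=1$. Assume (5.1) for $k$, and fix $j$ and $x,y\in K$. The functional $z\mapsto z_j(x)-z_j(y)$ is continuous and linear. It therefore vanishes on $\mathcal N_k|_K$ exactly when it vanishes on the generators of the right side of (5.1), that is, when

$$
e_j^*(v)\,\big(f(x)-f(y)\big)=0\qquad\text{for all }i,\ v\in\mathcal Ae_i,\ f\in C\big(K;N_i^{(k)}\big).
$$

If there is no edge $i\to j$, the index $i$ imposes no condition. If $i\to j$, its condition is equivalent to $x-y\in(N_i^{(k)})^n$: this is sufficient by definition, and necessary because $f$ may be any linear form vanishing on $(N_i^{(k)})^n$. By (2.1), the conditions together say that $x-y\in(N_j^{(k+1)})^n$. Hence

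$$
C_j(\mathcal N_k|_K)=C\big(K;N_j^{(k+1)}\big),
$$

and (3.2) gives (5.1) for $k+1$. The criterion for universality follows from Lemma 3.2. $\square$

This completes the proof of the main theorem. We now recover its formulation in terms of left ideals, following Saad [2026, Section 5].

The subspace $\operatorname{span}\{e_i:i\in T\}$ is a left ideal exactly when no edge of $G$ leaves $T$. Thus $G$ is strongly connected exactly when basis vectors span no left ideal other than $0$ and $\mathcal A$.

**Corollary 5.2.**

*(a) If $G$ is not strongly connected, then no $\mathcal N_k$ is universal.*

*(b) If $G$ is strongly connected and $\mathcal A$ has a left identity, then $\mathcal N_k$ is universal whenever $k\ge1+\operatorname{diam}G$ or $k\ge\max\{1,d-1\}$.*

*(c) If $\mathcal A$ has an identity, then $\mathcal N_2$ is universal for a nonempty Zariski-open set of bases.*

*Proof.* (a) Let $L$ be a proper nonzero left ideal spanned by basis vectors. Addition, left multiplication, and $\sigma_{\mathcal E}$ preserve congruence modulo $L$. Hence every network $F$ satisfies $F(x)-F(y)\in L$ whenever $x-y\in L^n$. This prevents density on a two-point set.

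(b) The left identity gives $e_i\in\mathcal Ae_i$, a loop at each vertex, and $N_i\subseteq\ker e_i^*$. By Theorem 5.1, it suffices to show that $N_j^{(k)}=0$ for each $j$. Let $R$ be the set of vertices from which $j$ can be reached in at most $k-1$ steps. Then

$$
N_j^{(k)}=\bigcap_{i\in R}N_i\subseteq\operatorname{span}\{e_q:q\notin R\}.
$$

If $R$ contains every vertex, as it does for $k\ge1+\operatorname{diam}G$, we are done. Otherwise a shortest path to $j$ from outside $R$ contains $k$ vertices of $R$. For $k\ge d-1$, the set $R$ therefore omits just one vertex $q$. Strong connectivity gives an edge $q\to i$ with $i\in R$. Then $e_q\notin N_i$, so $N_j^{(k)}=0$.

(c) The determinant of $w\mapsto wx$ is a polynomial in $x$ that is nonzero at the identity. If it vanishes at no basis vector, then $\mathcal Ae_i=\mathcal A$ for all $i$. The digraph $G$ is then complete, and (b) applies. $\square$

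## 6. Examples

**Example 6.1** (Dual numbers). Let $\mathcal A=\mathbb R[\varepsilon]/(\varepsilon^2)$. In the basis $(1,\varepsilon)$, we have $N_1=\mathbb R\varepsilon$ and $N_2=0$, and the edges are $1\to1$, $1\to2$, and $2\to2$. The recursion (2.1) is stationary. At every depth, the closure therefore consists of the maps $f+h\varepsilon$ with $f,h\in C(K)$, where $f$ depends only on the real parts of the inputs.

In the basis $(1,1+\varepsilon)$, the coordinates of $a+b\varepsilon$ are $a-b$ and $b$. Both are Frobenius coordinates, so one hidden layer suffices.

**Example 6.2** (Sharpness of the depth bound). Let $d\ge2$, read indices modulo $d$, and define $we_i=w_1e_i+w_2e_{i+1}$. Then $e_1$ is a left identity, and $G$ is a directed cycle with loops. Here $N_j$ is given by $x_{j-1}=x_j=0$, so $N_j^{(k)}$ is given by $x_{j-k}=\dots=x_j=0$. For $k\le d-2$, every blind subspace is nonzero. The least universal depth is therefore $d-1$.

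## 7. Conclusion

Both the shallow and the deep closure formulas follow from Lemma 3.1, whose proof consists of the identity (3.1), its derivatives, and one application of the Stone–Weierstrass theorem. The multiplication of $\mathcal A$ enters afterwards, to determine which points the next layer can separate and which output directions are available.

The argument relies on moving each bias coordinate independently. It does not cover equivariant architectures with tied biases, and it gives no approximation rates.
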